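\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Os}{O^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title[On Recognizing a Locally Closest Zonotope]{On Recognizing a Locally Closest Zonotope to a Polytope in Hausdorff Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d_P$ be the Hausdorff distance from a polytope $P\subset\R^d$, viewed as a function on zonotopes with $n$ generators. Torres showed that, under two non-degeneracy conditions, a polyhedral cone detects the local minima of $d_P$ at which the distance is achieved only at vertices of the zonotope. We keep the non-degeneracy conditions, drop the assumption on vertices, and prove a universality theorem for the local behavior of $d_P$ in every fixed dimension $d\ge3$. In these dimensions it follows that recognizing a local minimum is $\forall\R$-complete, and that deciding whether some zonotope with $n$ generators is at distance less than $r$ from $P$ is $\exists\R$-complete. We also obtain unconditional bounds. A polyhedral criterion for local minimality needs exponentially many unknowns or coefficients of exponential degree, and the highest order at which $d_P$ can begin to decrease is $2^{\Theta(n)}$.
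\end{abstract}

\maketitle

Write $\ZZ_n(\R^d)$ for the set of zonotopes with $n$ generators, that is, of Minkowski sums of $n$ segments in $\R^d$. A polytope $P\subset\R^d$ defines a function $d_P$ on this set, whose value at $Z$ is the Euclidean Hausdorff distance $d(P,Z)$. Torres \cite{Tor24} approached the minimization of $d_P$ through its local structure. To each $Z$ satisfying two non-degeneracy assumptions, the \emph{locality conditions}, he attached a polyhedral \emph{feasibility cone} $\CC(P,Z)$. If this cone has an interior point, then $Z$ is not a local minimum. He proved the converse when the distance is achieved only at vertices of $Z$, and pointed out that it need not hold otherwise \cite[Proposition 5.1 and Corollary 5.5]{Tor24}.

We ask what it takes to recognize a local minimum in the remaining case. For $d\ge3$, we will see that it takes the full strength of real algebra. Given polynomials $\psi_1,\psi_2,\dots$ vanishing at the origin of $\R^m$, put
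\[ F(y)=\max\bigl(0,\min_j\psi_j(y)\bigr). \]
In Sections \ref{sec:construction} and \ref{sec:universal} we will construct a pair $(P,Z_0)$ that satisfies the locality conditions, and $m$ coordinates $y$ on the zonotopes near $Z_0$. The largest decrease of $d_P$ that is available with a prescribed small value of $y$ will be $F(y)^2$, up to a constant factor. Sections \ref{sec:cone} and \ref{sec:complexity} derive our lower bounds from this.

\section{Motivation and Previous Work}

Zonotopes with few generators are used in place of more complicated sets in network pruning \cite{MSRM22}, collision detection \cite{GNZ03} and control \cite{YS18}. The methods for minimizing the Hausdorff distance in \cite{Tor24}, and an upper bound for it in \cite{ST19}, are local. It is therefore natural to ask for a test that tells when no small improvement is left. Some related questions are known to be easy or hard. One can decide in polynomial time whether a polytope given by its vertices is a zonotope \cite{DP19}. Computing Hausdorff distances of polytopes \cite{Kon14} and testing containment of zonotopes \cite{KA21} can be hard, but only when the dimension grows. In fixed dimension, $d_P$ can be evaluated in polynomial time.

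Testing local minimality is coNP-hard for quadratic programs and quartic polynomials \cite{MK87}; see \cite{AZ22,TS25} for later work. In those problems the objective function can be written down freely. Here every term of the objective is the distance from a point to a face, and all faces of $Z$ are tied together by the same $n$ generators.

Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of systems of polynomial equations and inequalities over $\R$. It contains NP, and $\forall\R$ is the class of complementary problems \cite{SCM24}. The model for our main theorem is the universality theorem of Mn\"ev \cite{Mne88} and its complexity version \cite{Sho91,Mat14}. The closest published results we know in polytope approximation are the universality and $\exists\R$-completeness of the nested polytope problem \cite{Shi16,DHM19}, where the dimension is part of the input. The support function of a zonotope is a shallow ReLU network with one output, so results on network training are also relevant. Fitting shallow networks to finite data in the plane is NP-hard with one output \cite{FH23} and $\exists\R$-complete with two \cite{BHJMW23}. These works concern global solutions.

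Our main result is the universality statement described above (Theorem \ref{thm:universal}). For every fixed $d\ge3$ it has the following consequences.
\begin{enumerate}
\item Suppose that, under the locality conditions, local minimality is expressed by the feasibility of a linear system with $N$ unknowns, whose coefficients are polynomials of degree at most $D$ in the data. Then $(N+1)D\ge2^{\Omega(n)}$ (Corollary \ref{cor:lp}).
\item Under the locality conditions, the highest order at which $d_P$ can begin to decrease is $2^{\Theta(n)}$. Writing down any closer zonotope with rational parameters can take $2^{\Omega(n)}$ bits (Theorem \ref{thm:order}).
\item Recognizing a local minimum is $\forall\R$-complete under the locality conditions, and deciding whether $d_P$ takes a value less than $r$ is $\exists\R$-complete (Theorem \ref{thm:complexity}).
\end{enumerate}
These are worst-case statements about exact optimality. They do not address approximation or generic $P$, and we leave the case $d=2$ open.

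Several tools come from elsewhere. Simulating arithmetic approximately at a very small scale is an idea used by Miltzow and Schmiermann \cite{MS21}. The proof of Lemma \ref{lem:pins} adapts the spanning tree argument of rigidity theory \cite{Whi88}. Repeated squaring is a standard source of exponential degrees and doubly exponentially small numbers; see \cite{JKM23} for its use in membership proofs like ours.

\section{The Parameters of a Zonotope}
\label{sec:zono}

We describe a zonotope by its center and generators:
\[ Z=c+\sum_{k=1}^n\bigl[-\tfrac12g_k,\tfrac12g_k\bigr],\qquad h_Z(u):=\max_{x\in Z}\ip{u}{x}=\ip{u}{c}+\frac12\sum_{k=1}^n|\ip{u}{g_k}|. \]
We identify $Z$ with $(c,g_1,\dots,g_n)\in\R^{d(n+1)}$ and write $\|Z-Z'\|$ for the Euclidean distance between parameter vectors. These parameters differ from those of \cite{Tor24} by an invertible linear map. Reordering or negating generators does not change the set $Z$. Recall that $d(P,Z)=\max_{\|u\|=1}|h_P(u)-h_Z(u)|$, and that $d(P,Z)$ is also the largest distance from a vertex of one polytope to the other polytope.

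A zonotope $Z_0=(c^0,g_1^0,\dots,g_n^0)$ is in \emph{general position} if $n\ge d$ and any $d$ of its generators are linearly independent. Each boundary point is then $c^0+\sum\alpha_kg_k^0$ for a unique $\alpha\in[-\frac12,\frac12]^n$, called its \emph{lift}. Its \emph{pushforward} to $Z$ is $c+\sum\alpha_kg_k$. As long as no $d\times d$ minor of the generators changes sign, the proper faces of $Z$ are the pushforwards of those of $Z_0$.

\begin{defn}[\cite{Tor24}]
Let $x'$ be the point of a full-dimensional polytope $Q$ nearest to $x$. Then $x$ is \emph{Hausdorff stable} relative to $Q$ if $x-x'$ is in the relative interior of the normal cone of $Q$ at $x'$. (This includes the interior points of $Q$.) A pair $(P,Z_0)$ satisfies the \emph{locality conditions} if $Z_0$ is in general position and every vertex of either polytope is Hausdorff stable relative to the other.
\end{defn}

From now on $d$ is fixed, and polytopes other than zonotopes are given by their vertices. We will need to keep track of bit lengths. We write $\poly$ for a polynomial in the bit length of the input at hand, and call a rational object \emph{short} if its bit length is at most $\poly$. We write $\Os(x)$ for a scalar or vector of norm at most $2^{\poly}x$, and \emph{small enough} means below a threshold $2^{-\poly}$. We use throughout that the nonzero minors of a short matrix lie between $2^{-\poly}$ and $2^{\poly}$ in absolute value. The constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

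The following lemma will let us pass from local to global statements.

\begin{lem}\label{lem:rigid}
Let $Z_0\in\ZZ_n(\R^d)$ be rational and in general position, with $d\ge2$, and let $\delta>0$ be small enough. If $Z\in\ZZ_n(\R^d)$ and $d(Z,Z_0)\le\delta$, then $\|Z-Z_0\|=\Os(\delta)$ after reordering and negating generators of $Z$.
\end{lem}

\begin{proof}
Comparing the odd parts of the support functions gives $\|c-c^0\|\le\delta$. For the generators we use the second difference
\[ S_Z(u,e):=h_Z(u+e)+h_Z(u-e)-2h_Z(u)=\sum_k\max\bigl(0,|\ip{g_k}{e}|-|\ip{g_k}{u}|\bigr). \]
If $\|u\|,\|e\|\le1$, then $|S_Z(u,e)-S_{Z_0}(u,e)|\le6\delta$.

Fix $k$, and put $e=g_k^0/\|g_k^0\|$ and $\lambda=7\delta/\|g_k^0\|$. Using a moment curve, choose $(d-2)n+1$ short vectors in $e^\perp$, of norm at most $1$, any $d-1$ of which are independent. For each such $u$ we have $S_{Z_0}(u,\lambda e)\ge7\delta$, so some generator $g$ of $Z$ satisfies $|\ip{g}{u}|<\lambda|\ip{g}{e}|$. By pigeonhole, one generator $g$ serves $d-1$ of the vectors. It is nonzero, and its component orthogonal to $e$ is $\Os(\delta|\ip{g}{e}|)$. No two generators of $Z_0$ are parallel, so different $k$ receive different generators of $Z$. We may thus assume that $g=g_k$ and $\ip{g_k}{e}>0$, for every $k$.

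It remains to compare lengths. Each $g_l^0$ with $l\ne k$ is orthogonal to at most $d-2$ of the chosen vectors. So one of them, $u$, satisfies $|\ip{g_l^0}{u}|\ge2\lambda_0\|g_l^0\|$ for all $l\ne k$, with $1\ge\lambda_0\ge2^{-\poly}$. Then $|\ip{g_l}{u}|\ge\lambda_0\|g_l\|$ for $l\neq k$, and only the $k$th term contributes to either of
\[ S_{Z_0}(u,\lambda_0e)=\lambda_0\|g_k^0\|,\qquad S_Z(u,\lambda_0e)=(\lambda_0-\Os(\delta))\ip{g_k}{e}. \]
Hence $\ip{g_k}{e}=\|g_k^0\|+\Os(\delta)$, and so $g_k=g_k^0+\Os(\delta)$.
\end{proof}

\section{Caps and Spikes}
\label{sec:probes}

In this section we show how to prescribe the points at which the Hausdorff distance is achieved. The polytope $P$ will be a copy of $Z_0$ that is shaved in some places and pulled out in others. Throughout, $Z_0$ is a rational general position zonotope centered at the origin, and $Z_0^u$ is its face in direction $u$.

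\begin{defn}
A \emph{cap} is a rational unit vector $u$, and we call $Z_0^u$ a \emph{capped face}. A \emph{spike} is a pair $(x,u)$, where $u$ is a rational unit vector and the \emph{base point} $x$ is a rational point in the relative interior of $Z_0^u$. A \emph{probe system} is a finite nonempty set of caps and spikes such that the capped faces are pairwise disjoint and contain no base point. For $r>0$, the \emph{excess} of a probe at $Z$ is
\[ h_Z(u)-h_{Z_0}(u)\quad\text{for a cap},\qquad d(x+ru,Z)-r\quad\text{for a spike}. \]
We write $f_r(Z)$ for the largest excess.
\end{defn}

\begin{prop}\label{prop:realize}
Given a probe system and a small enough rational $r>0$, one can compute in polynomial time a rational polytope $P$ such that $(P,Z_0)$ satisfies the locality conditions, $d_P(Z_0)=r$, and $d_P\ge r+f_r$, with equality in a neighborhood of $Z_0$.
\end{prop}

\begin{proof}
For a cap $u$, let $H_u$ be the hyperplane $\ip{u}{\cdot}=h_{Z_0}(u)-r$. We take $P$ to be the convex hull of the following points:
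\begin{itemize}
\item[(i)] $x+ru$, for every spike $(x,u)$;
\item[(ii)] for every vertex $q$ of a capped face $Z_0^u$, the vertices of a small $(d-1)$-simplex in $H_u$ that has $q-ru$ in its relative interior;
\item[(iii)] for every other vertex $q$ of $Z_0$, the vertices of a small $d$-simplex that has $q$ in its interior.
\end{itemize}
The points (i) are at distance $r$ from $Z_0$ and are Hausdorff stable. In (ii), the distance from $q-ru$ to the segment $[0,q]\subset Z_0$ is $r(1-\ip{u}{q}^2/\|q\|^2)^{1/2}<r$. We can therefore choose short simplices such that each point in (ii) and (iii) is within $2r$ of its vertex $q$ and at distance less than $r$ from $Z_0$.

We can also make these points Hausdorff stable. The polyhedra $G+N(G)$, where $G$ is a nonempty face of $Z_0$ and $N(G)$ is its normal cone, cover $\R^d$, and their interior points are stable. Their facets span polynomially many short hyperplanes, each of which contains a vertex of $Z_0$. For $r$ small enough, no $H_u$ contains a vertex of $Z_0$, so no $H_u$ is among these hyperplanes. We may thus move the points slightly, within $H_u$ in case (ii), to avoid all of them. Testing polynomially many points on a small moment curve is enough for this.

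Fix a cap $u$. Every listed point, other than those placed in $H_u$ in (ii), is within $2r$ of a vertex or base point outside $Z_0^u$. It therefore lies strictly on the origin's side of $H_u$. So $H_u$ supports a facet of $P$, and each vertex $q$ of $Z_0^u$ projects to the relative interior point $q-ru$ of that facet. The remaining vertices of $Z_0$ are interior to $P$. This proves the locality conditions and $d_P(Z_0)=r$.

The inequality $d_P\ge r+f_r$ holds because $x+ru\in P$ for each spike and $h_P(u)=h_{Z_0}(u)-r$ for each cap. For the reverse inequality, let $Z$ be near $Z_0$. The pushforward $q'$ of a vertex of a capped face $Z_0^u$ still projects into the same facet, so $d(q',P)=\ip{u}{q'}-h_{Z_0}(u)+r\le r+f_r(Z)$. The other vertices of $Z$ lie in $P$. The points (i) are within $r+f_r(Z)$ of $Z$ by definition, and the points (ii) and (iii) are so by continuity.
\end{proof}

The next lemma allows us to carry out the main construction in $\R^3$ only.

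\begin{lem}\label{lem:lift}
From a probe system on $Z_0\in\ZZ_n(\R^d)$ one can compute in polynomial time a probe system on some $\hat Z_0\in\ZZ_{n+1}(\R^{d+1})$, with largest excess $\hat f_r$, and two maps. The first is an affine map $\iota$ with $\iota(Z_0)=\hat Z_0$. The second is a rational map $\pr$, defined and $\Os(1)$-Lipschitz on the ball of radius $1/(n+1)$ around $\hat Z_0$. Where defined, they satisfy
\[ \pr\circ\iota=\mathrm{id},\qquad\hat f_r\circ\iota=f_r,\qquad\hat f_r\ge\min(0,f_r\circ\pr)\qquad(0<r\le1). \]
\end{lem}

\begin{proof}
Choose short numbers $\tau_k$ with $\sum|\tau_k|\le1$ such that the vectors $(g_k^0,\tau_k)$ and $(0,8)$ are in general position in $\R^{d+1}$. If they are chosen one at a time, each must avoid only polynomially many values. Let $\iota(Z)$ have center $(c,0)$ and generators $(g_k,\tau_k)$ and $(0,8)$. Replace each cap $u$ by $(u,0)$, and each spike $(x,u)$ by the two spikes $((x,\pm1),(u,0))$. This is a probe system on $\hat Z_0=\iota(Z_0)$. Since $Z\times[-1,1]\subset\iota(Z)\subset Z\times\R$, we have $\hat f_r\circ\iota=f_r$.

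For $\hat Z$ in the stated ball, let $Z=\pr(\hat Z)$ be its projection to $\R^d\times\{0\}$ along its last generator. That generator has height at least $7$, while the zonotope formed without it lies between the heights $\pm\frac32$. Hence $Z\times\{0\}\subset\hat Z$, so the excess of a cap at $Z$ is at most that of its replacement at $\hat Z$.

For a spike, put $p=x+ru$ and suppose that $\delta=d(p,Z)>0$. Take a unit vector $e$ with $\ip{e}{p}-h_Z(e)=\delta$, and extend it to a vector $(e,\beta)$ orthogonal to the last generator. Then $h_{\hat Z}(e,\beta)=h_Z(e)$, so
\[ \max_\pm d\bigl((p,\pm1),\hat Z\bigr)\ge\frac{\delta+|\beta|}{\sqrt{1+\beta^2}}\ge\frac{\delta+|\beta|}{1+|\beta|}\ge\min(\delta,1). \]
Subtracting $r\le1$ finishes the proof.
\end{proof}

\section{The Construction in $\R^3$}
\label{sec:construction}

In this section we turn a list of polynomials into a probe system. We first reduce the polynomials to two kinds of inequalities, and then find each inequality on a facet of a cyclic zonotope.

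\subsection{Programs and constraints}

\begin{defn}
A \emph{program} in $y_1,\dots,y_m$ is a sequence of polynomials that starts with $1$. Each later member is $\psi\pm\psi'$, $a\psi$ or $y_i\psi$, where $\psi,\psi'$ are earlier members and $a\in[\frac12,\frac32]$ is a rational constant. Some members $\psi_1,\psi_2,\dots$, which must vanish at the origin, are the \emph{outputs}, and we put $F=\max(0,\min_j\psi_j)$. The \emph{size} $S$ is $m$ plus the length of the sequence.
\end{defn}

Every list of integer polynomials without constant term is the output of a program, whose size is polynomial in their degrees and bit length.

Fix a program. We call $y_1,\dots,y_m$ and one more variable $t$ the \emph{large variables}. All other variables are \emph{small}. We allow two kinds of \emph{constraints}:
\begin{align}
(2-a)\xi_1+a\xi_2&\ge\xi_3+\xi_4, \tag{L}\\
\xi_1+\xi_2&\ge z(\xi_1-\xi_2). \tag{M}
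\end{align}
Here each $\xi_i$ is a small variable or $0$, $z$ is a large variable, and $a\in[\frac12,\frac32]$.

Two constraints (L) with $a=1$ express $\xi_1+\xi_2=\xi_3+\xi_4$. So we can introduce small variables for sums, differences and negatives of others. The equation $\zeta=a\xi$ is expressed by $a\xi\ge\zeta$ and the same constraint on the negatives. The equation $\zeta=z\xi$ is expressed by (M) applied to the pair $(\zeta+\xi,\zeta-\xi)$ and to its negative.

We start from a small variable $\eps$, which stands for $\eps\cdot1$, and follow the program with these equations. This gives a small variable that stands for $\eps\psi(y)$, for every member $\psi$. We add a small variable $\omega$ with the equation $\omega=t\eps$. Finally we require that $\eps\ge0$ and that the variable of each output is at least $\omega$. There are $O(S)$ variables and constraints.

\begin{lem}\label{lem:algebra}
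\begin{enumerate}
\item If $\eps\ge0$ and $\eps\psi_j(y)\ge\eps t$ for all $j$, the constraints have a solution in which $\omega=\eps t$ and every small variable is $\eps$ times a fixed polynomial in $(y,t)$.
\item Suppose that the large variables lie in $[-1,1]$ and that no constraint is violated by more than $E$. Then every small variable is $\Os(|\eps|+E)$, and
\[ \eps\ge-\Os(E),\qquad\omega=\eps t+\Os(E),\qquad\eps\psi_j(y)\ge\eps t-\Os(E). \]
\end{enumerate}
\end{lem}

\begin{proof}
For (1), give each variable its intended value. In (2), each of the equations above holds up to a constant multiple of $E$. One step of the program therefore multiplies the accumulated error by at most a constant and adds $O(E)$. So each variable is within $2^{O(S)}E$ of its intended value, which has absolute value at most $2^{O(S)}|\eps|$.
\end{proof}

We will use one more small variable $\theta$, which appears in no constraint and is not covered by Lemma \ref{lem:algebra}.

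\subsection{The zonotope}

We call the integers $1,\dots,n$ \emph{nodes}, and think of the $k$th generator as lying between the nodes $k-1$ and $k$. Each node has a \emph{label}, which is a variable or $0$. The nodes come in four consecutive groups.

\begin{enumerate}
\item The nodes $1,\dots,2A$ form \emph{mirror pairs} $i<j$ with $i+j=L:=2A+1$. We divide these into runs of consecutive pairs, and take $A$ just large enough for the following runs.

Each constraint gets two pairs $(k-1,l)$ and $(k,l-1)$. We call $(k,l)$ its \emph{site}. The nodes $k-1,k,l-1,l$ are labeled $\xi_3,\xi_4,\xi_1,\xi_2$ for (L), and $z,z,\xi_1,\xi_2$ for (M). One more site, the \emph{brake}, is labeled $0,0,\theta,\omega$. Each large variable $z$ gets three pairs, labeled $(0,z),(z,0),(0,z)$, which form its \emph{rail}.
\item The nodes $2A+1$ and $2A+2$ are labeled $t$ and $\eps$. They form the \emph{link}.
\item The next $2B$ nodes form mirror pairs with $i+j=L':=4A+2B+5$. These are divided into one rail $(0,\xi),(\xi,0),(0,\xi)$ for each small variable $\xi$, including $\theta$.
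\item Last come seven more nodes for each label, ending with those labeled $0$.
\end{enumerate}
Thus $n=O(S)$. For real $\tau,i,j$ put
\[ \bar g(\tau)=(\tau,-1,-\tau^2),\quad\bar u(i,j)=(i+j,ij,1),\quad w=(1,0,-L),\quad w'=(-1,0,L'). \]
Direct computation gives
\begin{gather*}
\ip{\bar u(i,j)}{\bar g(\tau)}=(\tau-i)(j-\tau),\qquad\bar g(i)\times\bar g(j)=(j-i)\,\bar u(i,j),\\
\ip{\bar u(i,j)}{w}=i+j-L,\qquad\ip{\bar u(i,j)}{w'}=L'-i-j,\qquad\det(\bar g(\tau),w,w')=L'-L.
\end{gather*}

We start with the generators $\bar g(k-\frac12)$, $1\le k\le n$, and adjust them so that the facets we need have rational unit normals. Stereographic projection from $(0,1,0)$ gives short rational unit vectors within $2^{-\poly}$ of any given unit vector. It also does so inside $w^\perp$ and $w'^\perp$, since both planes contain $(0,1,0)$. At each site $(k,l)$, choose a rational unit vector $v\in w^\perp$ close to the direction of $\bar u(k-\frac12,l-\frac12)$, and project the $k$th and $l$th generators orthogonally to $v^\perp$. Different sites use different generators.

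Call the resulting generators $g_1^0,\dots,g_n^0$, and let $Z_0$ be their zonotope, centered at the origin. When the approximations are close enough, the identities above give the following.
\begin{itemize}
\item $Z_0$ is in general position.
\item For nodes $i<j$, the vector $\bar u(i,j)$ is interior to the normal cone of the vertex
\[ q_{ij}=\sum_{i<k\le j}g_k^0-\frac12\sum_{k=1}^ng_k^0. \]
\item At each site, $v$ is the outer normal of the facet $q_{k,l-1}+[0,g_k^0]+[0,g_l^0]$ and is a positive multiple of $g_k^0\times g_l^0$. The numbers $v_3$, $\ip{v}{w'}$ and $\det(g_k^0,w,w')$ are positive.
\end{itemize}
Scaling a generator by a positive number preserves these facts. At each site of type (M), we scale $g_l^0$ so that
\begin{equation}\label{eq:scale}
\det(g_k^0,g_l^0,w')=2\det(g_k^0,w,w').
\end{equation}

Let $\Omega_{ij}$ be the set of unit vectors $u$ with $u_3>0$ in the interior of the normal cone at $q_{ij}$. The vertices $\pm q_{ij}$ are all distinct, because $g_1^0$ has coefficient $-\frac12$ in every $q_{ij}$.

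For a zonotope $Z$ with center $c$ and generators $g_k=g_k^0+\Delta g_k$, put
\[ X_i=\Delta g_1+\dots+\Delta g_i,\qquad T=\tfrac12X_n,\qquad D_{ij}=X_j-X_i-T. \]
Then $c,X_1,\dots,X_n$ are coordinates on $\ZZ_n(\R^3)$, and the pushforward of $\pm q_{ij}$ is $c\pm(q_{ij}+D_{ij})$. For a point $x=q_{k,l-1}+\alpha g_k^0+\beta g_l^0$ on the facet of a site, the pushforward of $\pm x$ is $c\pm(x+D_x)$, where
\begin{equation}\label{eq:Dx}
D_x=D_{k,l-1}+\alpha\Delta g_k+\beta\Delta g_l=(1-\beta)X_{l-1}+\beta X_l-\alpha X_{k-1}-(1-\alpha)X_k-T.
\end{equation}

We read the values of the variables from $Z$ as follows. If $i$ is the first node with a given variable as its label, the \emph{value} of that variable is $\ip{X_i}{w}/\|w\|^2$ if it is large, and $\ip{X_i}{w'}/\|w'\|^2$ if it is small. Let $\pi(Z)\in\R^m$ be the value of $y$. For every node $i$, put $V_i=zw$, $\xi w'$ or $0$, according to whether its label is a large variable $z$, a small variable $\xi$, or $0$. The probes will force $X_i$ to be close to $V_i$.

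\subsection{The probes}

Let $\eta>0$ be a short rational number, to be taken small enough. The probes are as follows, with all vectors short.
\begin{enumerate}
\item For all nodes $i<j$ with the same label, there is a cap $u_{ij}\in\Omega_{ij}$ and the spike $(-q_{ij},-u_{ij})$. We call this pair a \emph{pin}. The vectors $u_{ij}$ are chosen in Lemma \ref{lem:pins}.
\item Each pair $(i,j)$ of a rail has a cap in $\Omega_{ij}$ close to the direction of $\bar u(i,j)$. It lies in $w^\perp$ for a large variable and in $w'^\perp$ for a small one. Along a rail $i+j$ is constant and $ij$ is strictly monotone. So the outer two caps span this plane, and the middle one is a positive combination of them.
\item The link has a cap $u\in\Omega_{2A+1,2A+2}$ with $\ip{u}{w}>0$ and $\ip{u}{w'}>0$. This is possible since $L<4A+3<L'$.
\item The site of each constraint has the spike $(-x,-v)$, with $(\alpha,\beta)=(\frac12,\frac a2)$ for (L) and $(\alpha,\beta)=(\frac12,\frac12)$ for (M).
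\item The brake has the spike $(x,v)$ with $\alpha=\beta=\eta$. It also has a cap $-u$, where $u\in\Omega_{k,l-1}$ and $\|u-v\|\le\eta$.
\end{enumerate}
The pairs of nodes capped in (2), (3) and (5) have unequal labels, so they carry no pin. Hence this is a probe system. Only the brake depends on $\eta$, and \emph{the constants in $\Os$ below depend on neither $\eta$ nor $r$}.

The caps in (1)--(3) face upward and the spikes in (1) and (4) face downward. A downward translation of $Z$ relaxes all of them at once, which turns weak inequalities into strict ones. The brake is placed the other way around, and its purpose is to limit this translation.

\begin{lem}\label{lem:pins}
The vectors $u_{ij}$ can be chosen in polynomial time with the following property. If $|\ip{u_{ij}}{D_{ij}}|\le s$ for all pins, then $T=\Os(s)$, and $X_i-X_j=\Os(s)$ whenever $i$ and $j$ have the same label.
\end{lem}

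\begin{proof}
Let $I$ be the set of nodes with a given label. Split the complete graph on seven of them into three $7$-cycles, using the steps $1,2,3$ modulo $7$. For $e=1,2,3$, let $G_e$ consist of the $e$th cycle and the edges from the $e$th of the seven nodes to the nodes of $I$ outside these seven. The graphs $G_e$ are edge-disjoint and connected, and each has $|I|$ edges.

On these edges, the forms $\ip{u_{ij}}{X_j-X_i-T}$ give a square system. Its $3|I|$ unknowns are the coordinates of $T$ and of the differences $X_i-X_{i_0}$, for a fixed $i_0\in I$. The system is nonsingular if we let $u_{ij}$ be the $e$th standard basis vector on $G_e$. Indeed, in a kernel element the $e$th coordinate of $X_i$ changes by $\pm T_e$ along each edge of $G_e$. The odd cycle forces $T_e=0$, and then connectivity forces that coordinate to be constant.

The determinant is linear in each $u_{ij}$, and $\Omega_{ij}$ contains three independent short vectors. So we can replace the $u_{ij}$, one at a time, by such vectors while keeping the determinant nonzero. Cramer's rule gives the bound. The remaining $u_{ij}$ are arbitrary.
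\end{proof}

\begin{lem}\label{lem:det}
Suppose that $X_i=V_i$ for all $i$. Let $\Lambda$ be the left side minus the right side of a constraint. Then at its site
\[ \det(g_k,g_l,D_x)=\tfrac12\det(g_k^0,g_l^0,w')\,\Lambda, \]
and the factor in front of $\Lambda$ is positive.
\end{lem}

\begin{proof}
The factor is positive because $\ip{v}{w'}>0$. Node $n$ is labeled $0$, so $T=0$. For (L), equation \eqref{eq:Dx} gives $D_x=\frac12\Lambda w'$, and $\Delta g_k,\Delta g_l$ are multiples of $w'$. For (M), we have $\Delta g_k=0$, $\Delta g_l=(\xi_2-\xi_1)w'$ and $D_x=\frac12(\xi_1+\xi_2)w'-zw$. Since $v\perp w$, we have $\det(g_k^0,g_l^0,w)=0$. The determinant is therefore
\[ \tfrac12(\xi_1+\xi_2)\det(g_k^0,g_l^0,w')-z(\xi_1-\xi_2)\det(g_k^0,w,w'), \]
and we conclude by \eqref{eq:scale}.
\end{proof}

\begin{lem}\label{lem:excess}
Let $\|Z-Z_0\|$ be small enough, with a threshold independent of $\eta$ and $r$. At each site, let $\nu=g_k\times g_l/\|g_k\times g_l\|$. The excesses at $Z$ are at least the following quantities:
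\[
\begin{array}{ll}
\text{cap of a pin, a rail or the link:}&\ip{u}{c+D_{ij}},\\[2pt]
\text{spike of a pin:}&\ip{u}{c-D_{ij}},\\[2pt]
\text{spike of a constraint:}&\ip{\nu}{c-D_x}-\frac r2\|\nu-v\|^2,\\[2pt]
\text{cap of the brake:}&\ip{u}{D_{k,l-1}-c},\\[2pt]
\text{spike of the brake:}&-\ip{\nu}{D_x+c}-\frac r2\|\nu-v\|^2.
\end{array}
\]
For fixed $\eta$ and $r$, all but the second bound are equalities in a neighborhood of $Z_0$. The excess of the spike of a pin is at most $\|ru+c-D_{ij}\|-r$.
\end{lem}

\begin{proof}
For a cap, evaluate its linear form at the pushforward of the capped vertex. Near $Z_0$ this point is the maximizer.

For the spike of a pin, $-u$ is still an outer normal of $Z$ at $c-q_{ij}-D_{ij}$. The distance from $-q_{ij}-ru$ to $Z$ is at least its signed distance to that supporting plane, and at most its distance to that vertex.

For a constraint, the facet of $Z$ through $c-x-D_x$ has outer normal $-\nu$. The signed distance from $-x-rv$ to its plane is $r\ip{\nu}{v}+\ip{\nu}{c-D_x}$, and $\ip{\nu}{v}=1-\frac12\|\nu-v\|^2$. Near $Z_0$ the foot of the perpendicular lies in the facet, which gives equality. The spike of the brake is treated in the same way on the opposite side of $Z$.
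\end{proof}

\section{Local Universality of $d_P$}
\label{sec:universal}

We now bound the largest excess of the probe system from both sides.

\begin{prop}\label{prop:lower}
Let $\eta$ be small enough and $0<r\le\eta$. If $\|Z-Z_0\|\le\eta$, then $\pi(Z)\in[-\frac12,\frac12]^m$ and $f_r(Z)\ge-F(\pi(Z))^2$.
\end{prop}

\begin{proof}
All variables have values $\Os(\eta)$, so these lie in $[-\frac12,\frac12]$. We may assume that $f_r(Z)<0$. Then all quantities in the table of Lemma \ref{lem:excess} are negative. Put $s=\|c\|$.

\emph{Step 1: the pins and rails.} The two probes of a pin give $\ip{u_{ij}}{c}+|\ip{u_{ij}}{D_{ij}}|\le f_r(Z)$. Therefore
\begin{equation}\label{eq:pin}
0<-f_r(Z)\le s,\qquad\ip{u_{ij}}{c}<0,\qquad|\ip{u_{ij}}{D_{ij}}|\le s.
\end{equation}
By Lemma \ref{lem:pins}, $T=\Os(s)$ and the vectors $X_i$ with a common label agree up to $\Os(s)$. As $X_n=2T$, those with label $0$ are $\Os(s)$.

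Suppose that node $i$ is labeled by a variable, and let $u,u',u''$ be the caps of its rail, in order. They show that $\ip{u}{X_i}$, $-\ip{u'}{X_i}$ and $\ip{u''}{X_i}$ are each at most $\Os(s)$. Since $u'$ is a positive combination of $u$ and $u''$, all three are $\Os(s)$ in absolute value. So $X_i$ is within $\Os(s)$ of the line $\R w$ or $\R w'$, and
\begin{equation}\label{eq:XV}
X_i=V_i+\Os(s)\qquad\text{for all nodes }i.
\end{equation}

\emph{Step 2: the brake.} Let $(k,l)$ be the site of the brake. There are pins at $(k-1,k)$, $(k,n)$, $(k-1,n)$ and $(n-1,n)$. On their four vectors, the map $u\mapsto(\ip{u}{g_k^0},\ip{u}{g_l^0})$ takes values in the four open quadrants. So a combination of these vectors with short positive coefficients lies in the kernel $\R v$. Its third coordinate is positive, so it is a positive multiple of $v$. It also follows that the four vectors span $\R^3$. By the middle inequality of \eqref{eq:pin},
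\begin{equation}\label{eq:sv}
-\ip{v}{c}>0\qquad\text{and}\qquad s=\Os(-\ip{v}{c}).
\end{equation}

Put $W=|\theta|+|\omega|+s=\Os(\eta)$ and $D=D_{k,l-1}$. By \eqref{eq:XV}, $D=\theta w'+\Os(s)$, and $\Delta g_k$, $\Delta g_l$ and $\nu-v$ are $\Os(W)$. Moreover $D_x-D=\Os(\eta W)$ and $\|u-v\|\le\eta$. In the two quantities of the brake, we may therefore replace $u$ and $\nu$ by $v$, replace $D_x$ by $D$, and drop the term with $r$, at a cost of $\Os(\eta W)$. This gives
\[ |\ip{v}{D}|-\ip{v}{c}\le\Os(\eta W). \]
By \eqref{eq:sv} and $\ip{v}{w'}>0$, we get $s+|\theta|=\Os(\eta W)$. Since $\eta$ is small enough, the terms $s$ and $|\theta|$ in $W$ can be absorbed on the left, so
\begin{equation}\label{eq:brake}
s=\Os(\eta|\omega|).
\end{equation}

\emph{Step 3: the constraints.} Let $M$ be the largest absolute value of a small variable other than $\theta$. By \eqref{eq:pin} and \eqref{eq:brake}, $M>0$ and $s=\Os(\eta M)$. At the site of a constraint, $\Delta g_k$ and $\Delta g_l$ are $\Os(M)$. (In case (M), the large variable cancels from $\Delta g_k=X_k-X_{k-1}$.) Hence $\nu-v=\Os(M)$, and the spike gives
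\[ \det(g_k,g_l,D_x)=\|g_k\times g_l\|\,\ip{\nu}{D_x}\ge-\Os(s+rM^2). \]
Replacing every $X_i$ by $V_i$ changes the determinant by $\Os(s)$. Let $E$ be the maximum of $s$ and of the amounts by which the constraints are violated. Lemma \ref{lem:det} and \eqref{eq:brake} show that
\begin{equation}\label{eq:E}
E=\Os(s+rM^2)=\Os(\eta|\omega|+\eta M^2).
\end{equation}

\emph{Step 4: absorbing the errors.} We now apply Lemma \ref{lem:algebra}(2), using at each stage that $\eta$ is small enough. By \eqref{eq:E}, $E=\Os(\eta M)$, so the bound $M=\Os(|\eps|+E)$ improves to $M=\Os(|\eps|)$. In particular $\eps\ne0$, and $\eps\ge-\Os(\eta|\eps|)$ forces $\eps>0$. The cap of the link gives
\[ \eps\ip{u}{w'}-t\ip{u}{w}\le\Os(s)=\Os(\eta\eps), \]
so $t>0$ and $\eps=\Os(t)$. Thus $M^2=\Os(\eps t)$. Since $\omega=\eps t+\Os(E)$, equation \eqref{eq:E} becomes $E=\Os(\eta\eps t+\eta E)$, and hence $E=\Os(\eta\eps t)$.

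It follows that $\eps\psi_j(y)\ge\eps t-\Os(\eta\eps t)\ge\eps t/2$ for all $j$, where $y=\pi(Z)$. So $F(y)\ge t/2$, and
\[ -f_r(Z)\le s\le E=\Os(\eta t^2)\le t^2/4\le F(y)^2.\qedhere \]
\end{proof}

\begin{prop}\label{prop:upper}
Let $\eta$ and $r$ be as in Proposition \ref{prop:lower}. There are $\gamma>0$ and a Lipschitz map $y\mapsto Z_y$, defined near $0\in\R^m$ and sending $0$ to $Z_0$, such that $\pi(Z_y)=y$ and $f_r(Z_y)\le-\gamma F(y)^2$.
\end{prop}

\begin{proof}
Put $t=F(y)$ and $\eps=t\ip{u}{w}/\ip{u}{w'}$, where $u$ is the cap of the link. Lemma \ref{lem:algebra}(1) gives a solution of the constraints in which $\omega$ is a fixed positive multiple of $F(y)^2$. Put $\theta=-\eta\omega/2$. We define $Z_y$ by $X_i=V_i$ and $c=(0,0,-\lambda\omega)$, for a small constant $\lambda>0$. This is Lipschitz in $y$, it equals $Z_0$ at $y=0$, and $\pi(Z_y)=y$. For $y$ near $0$, Lemma \ref{lem:excess} gives the following.
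\begin{itemize}
\item The caps of the pins, the rails and the link have $\ip{u}{D_{ij}}=0$. Their excess is $-\lambda\omega u_3$.
\item The spike of a pin has $D_{ij}=0$. Its excess is at most $\|ru+c\|-r\le-\lambda\omega u_3+\lambda^2\omega^2/(2r)$.
\item The spike of a constraint has $\ip{\nu}{D_x}\ge0$ by Lemma \ref{lem:det}. Its excess is at most $-\lambda\omega\nu_3$.
\item The cap of the brake has $D_{k,l-1}=\theta w'$. Its excess is at most $\lambda\omega-\frac12\eta\omega\ip{u}{w'}$.
\item The spike of the brake has $D_x=((1-\eta)\theta+\eta\omega)w'$. Its excess is at most $\lambda\omega-\frac12\eta\omega\ip{\nu}{w'}$.
\end{itemize}
As $y\to0$ we have $\omega\to0$ and $\nu\to v$. At the brake $\ip{u}{w'}>0$, because $u$ is close to $v$. So for a sufficiently small $\lambda$, and all $y$ near $0$, each excess is at most a fixed negative multiple of $\omega$.
\end{proof}

\begin{thm}\label{thm:universal}
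Fix $d\ge3$. From a program of size $S$ in $m$ variables one can compute in polynomial time an integer $n=O(S)$, a rational polytope $P\subset\R^d$ and a rational zonotope $Z_0\in\ZZ_n(\R^d)$. They satisfy the locality conditions, and $r=d_P(Z_0)$ is rational. There are a ball $U$ centered at $Z_0$ and a smooth map $\pi:U\to[-\frac12,\frac12]^m$, computable in polynomial time at rational points, such that:
\begin{enumerate}
\item every $Z\in\ZZ_n(\R^d)$ with $d_P(Z)\le r$ lies in $U$, after reordering and negating generators;
\item $d_P(Z)\ge r-F(\pi(Z))^2$ for all $Z\in U$;
\item for some $\gamma>0$ and some Lipschitz map $y\mapsto Z_y$, defined near $0\in\R^m$ and sending $0$ to $Z_0$, we have $\pi(Z_y)=y$ and $d_P(Z_y)\le r-\gamma F(y)^2$.
\end{enumerate}
In particular, $Z_0$ is a local minimum of $d_P$ if and only if $0$ is not in the closure of $\{y:\psi_j(y)>0\text{ for all }j\}$. If this set is empty, $Z_0$ is a global minimum.
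\end{thm}

\begin{proof}
Fix a short $\eta$ for which Propositions \ref{prop:lower} and \ref{prop:upper} hold. Apply Lemma \ref{lem:lift} $d-3$ times, composing $\pi$ with the maps $\pr$ and $Z_y$ with the maps $\iota$. We obtain a probe system in $\R^d$ for which the conclusions of both propositions hold, on a ball $U$ whose radius is at least $2^{-\poly}$ and does not depend on $r\le\eta$.

Now choose a short $r\le\eta$ that is small enough for Proposition \ref{prop:realize}, and also for Lemma \ref{lem:rigid} to place every $Z$ with $d(Z,Z_0)\le2r$ in $U$. Let $P$ be the polytope of Proposition \ref{prop:realize}. The triangle inequality gives (1). The inequality $d_P\ge r+f_r$ gives (2), and equality near $Z_0$ gives (3). The last two assertions follow from (1)--(3).
\end{proof}

\begin{rem}\label{rem:real}
The constants $a$ of the program enter only through the base points of the constraint spikes, and these points and their lifts are affine in $a$. All estimates are uniform for $a\in[\frac12,\frac32]$, and the rationality of $a$ is needed only for computation. So we may let the constants vary over all real values in this interval. Then $Z_0$, $r$ and the points (ii) and (iii) of Proposition \ref{prop:realize} can be kept fixed, while the points (i) move affinely.
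\end{rem}

\section{Beyond the Feasibility Cone}
\label{sec:cone}

In this section we give two lower bounds that need no hypothesis from complexity theory. Let $(P,Z)$ satisfy the locality conditions. An \emph{achieving pair} $(p,q)\in P\times Z$ consists of a vertex of one polytope and its nearest point in the other, with $\|p-q\|=d_P(Z)$. In our parameters, the feasibility cone $\CC(P,Z)$ is given by
\[ \Bigl\langle\Delta c+\sum_k\alpha_k\Delta g_k,\;p-q\Bigr\rangle\ge0 \]
for all achieving pairs, where $\alpha$ is the lift of $q$. Along an interior direction, the pushforward of each $q$ approaches $p$ at a linear rate, so $d_P$ decreases at a linear rate. By Theorem \ref{thm:universal}(2), the cone therefore has empty interior in all of our instances, whether or not $Z_0$ is a local minimum. One might try to repair the test by using a different linear system, or by including terms of higher order. We consider these in turn.

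\subsection{Polyhedral criteria}

By the \emph{local data} of $(P,Z)$ we mean the vertices of $P$, the parameters of $Z$, the achieving pairs and their lifts. Whether $\CC(P,Z)$ has an interior point is a linear feasibility problem with $d(n+1)$ unknowns, whose coefficients have degree at most two in the local data.

\begin{thm}\label{thm:family}
Fix $d\ge3$ and let $2^m>d$. There are a zonotope $Z_0\subset\R^d$ with $n=O(m)$ generators, an open disk $R\subset\R^2$ centered on the curve $b=a^{2^m}$, and polytopes $P_{a,b}$ for $(a,b)\in R$, with the following properties. Each pair $(P_{a,b},Z_0)$ satisfies the locality conditions, its local data are affine functions of $(a,b)$, and $Z_0$ is a local minimum of $d_{P_{a,b}}$ if and only if $b\ge a^{2^m}$.
\end{thm}

\begin{proof}
In the variables $y_*,y_0,\dots,y_m$, a program of size $O(m)$ outputs
\[ y_*,\quad y_0,\dots,y_m,\quad ay_*-y_0,\quad y_i^2-y_*y_{i+1}\ \ (0\le i<m),\quad y_m-by_*. \]
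These polynomials are homogeneous. So if they are all positive somewhere, they are all positive at points arbitrarily near $0$. Setting $y_*=1$, we see that this happens exactly when $b<a^{2^m}$. Apply Theorem \ref{thm:universal} and Remark \ref{rem:real} for $a,b\in[\frac12,\frac32]$. Then $P_{a,b}$ is the convex hull of a list of points that are affine in $(a,b)$.

Which of these points are vertices depends only on the signs of their orientation determinants. These have degree at most $d$ in $(a,b)$. A polynomial that vanishes at infinitely many points of the curve is divisible by $b-a^{2^m}$. So some point of the curve near $(1,1)$ has a neighborhood $R$ on which all the signs are constant. The achieving pairs are $(q-ru,q)$ for the vertices $q$ of capped faces, and $(x+ru,x)$ for those spikes that give vertices of $P_{a,b}$. They and their lifts are affine on $R$.
\end{proof}

\begin{cor}\label{cor:lp}
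For the family in Theorem \ref{thm:family}, suppose that local minimality is determined by the signs of finitely many polynomials in the local data. Then one of them has degree at least $2^m=2^{\Omega(n)}$.

In particular, suppose that local minimality is equivalent to the feasibility, or to the infeasibility, of a finite system of strict and weak linear inequalities. If the system has $N$ unknowns and its coefficients are polynomials of degree at most $D$ in the local data, then $(N+1)D\ge2^m$.
\end{cor}

\begin{proof}
Restricting the polynomials to the family does not raise their degrees. Discard those that become zero. The answer is not locally constant at any point of the curve in $R$, so at each such point one of the remaining polynomials vanishes. One of them vanishes at infinitely many points of the curve, and is thus divisible by $b-a^{2^m}$.

For the second statement, the feasibility of a linear system is determined by the signs of the minors of its augmented matrix. These have degree at most $(N+1)D$.
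\end{proof}

\subsection{The order of descent}

Suppose that $(P,Z_0)$ satisfies the locality conditions and that $Z_0$ is not a local minimum. The function
\[ \Delta(\sigma)=d_P(Z_0)-\min_{\|Z-Z_0\|\le\sigma}d_P(Z) \]
is semialgebraic, positive for $\sigma>0$, and at most a constant times $\sigma$. As $\sigma\to0$, it is therefore asymptotic to a positive multiple of $\sigma^\kappa$, for some rational $\kappa\ge1$.

\begin{defn}
We call $\kappa$ the \emph{order of descent} of $(P,Z_0)$.
\end{defn}

An interior point of the feasibility cone gives $\kappa=1$. To bound $\kappa$ in general, we use quantifier elimination in the following form.

\begin{thm}[{\cite[Theorem 14.16]{BPR06}}]\label{thm:qe}
Consider an existential formula over $\R$ with $N$ quantified variables, at most two free variables, and polynomials of degree at most $D$, where $D\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree $D^{O(N)}$. If the given polynomials have integer coefficients of bit length at most $\tau$, the new ones have integer coefficients of bit length $\tau D^{O(N)}$.
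\end{thm}

\begin{thm}\label{thm:order}
Fix $d\ge3$. Among the pairs $(P,Z_0)$ in $\R^d$ that satisfy the locality conditions, where $Z_0$ has at most $n$ generators and is not a local minimum, the supremum of the order of descent is $2^{\Theta(n)}$. The lower bound is attained by rational pairs of bit length polynomial in $n$. For these pairs, every rational zonotope that has as many generators as $Z_0$ and is closer to $P$ has bit length $2^{\Omega(n)}$.
\end{thm}

\begin{proof}
For the lower bound, apply Theorem \ref{thm:universal} to the outputs $y_1,\dots,y_m$ and $y_i^2-y_{i+1}$ for $1\le i<m$. The program has size $O(m)$, so we may take $m=\Omega(n)$. The function $F$ is positive at points arbitrarily near $0$, so $Z_0$ is not a local minimum. Wherever $F$ is positive,
\[ 0<F(y)\le y_m\le y_1^{2^{m-1}}. \]
Since $\pi$ is smooth and $\pi(Z_0)=0$, part (2) of the theorem bounds $\Delta(\sigma)$ by a constant times $\sigma^{2^m}$. Hence $\kappa\ge2^m$.

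If $d_P(Z)<d_P(Z_0)$, we may assume that $Z\in U$ by part (1). Then $y=\pi(Z)$ has $F(y)>0$, so $0<y_m\le2^{-2^{m-1}}$. When $Z$ is rational, $y_m$ is a rational number of bit length at least $2^{m-1}$ that can be computed from $Z$ in polynomial time. So $Z$ has bit length $2^{\Omega(m)}$.

For the upper bound, take any pair as in the statement and put $r=d_P(Z_0)>0$. By \cite[Theorem 4.7]{Tor24}, near $Z_0$ the function $d_P$ is a maximum of finitely many distances, each from a vertex of one polytope to the affine hull of a face of the other. The square of each is a ratio of Gram determinants of degree $O(1)$ in the parameters of $Z$. For small $\sigma>0$ and $|z|<r$, the condition $z\le\Delta(\sigma)$ says that some $Z$ has $\|Z-Z_0\|^2\le\sigma^2$ and $d_P(Z)^2\le(r-z)^2$. This is an existential formula of degree $O(1)$ with at most $d(n+1)$ quantified variables.

By Theorem \ref{thm:qe}, the set it defines is described by polynomials in $(\sigma,z)$ of degree $2^{O(n)}$. The graph of $\Delta$ lies on the boundary of this set. So one of these polynomials, $H\ne0$, satisfies $H(\sigma,\Delta(\sigma))=0$ for all small $\sigma>0$. The terms of lowest order must cancel, so $H$ has distinct monomials $\sigma^iz^j$ and $\sigma^{i'}z^{j'}$ with $i+\kappa j=i'+\kappa j'$. Thus $\kappa\le\deg H=2^{O(n)}$.
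\end{proof}

\section{Complexity Analysis}
\label{sec:complexity}

We finish by determining the complexity of the local and the global problem. We reduce from the realizability of simple order types. Here one is given signs $\chi_{ijk}\in\{-1,1\}$ for $1\le i<j<k\le N$, and must decide whether there are points $y_1,\dots,y_N\in\R^2$ with
\begin{equation}\label{eq:order}
\chi_{ijk}\det(y_j-y_i,\,y_k-y_i)>0\qquad\text{for all }i<j<k.
\end{equation}
This problem is $\exists\R$-complete \cite{Mne88,Sho91,Mat14}.

\begin{thm}\label{thm:complexity}
Fix $d\ge3$.
\begin{enumerate}
\item Given a rational polytope $P\subset\R^d$ and a rational $Z_0\in\ZZ_n(\R^d)$ that satisfy the locality conditions, it is $\forall\R$-complete to decide whether $Z_0$ is a local minimum of $d_P$.
\item Given a rational polytope $P\subset\R^d$, an integer $n$ in unary and a rational $r>0$, it is $\exists\R$-complete to decide whether some $Z\in\ZZ_n(\R^d)$ has $d_P(Z)<r$.
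\end{enumerate}
The hardness in (1) persists under the promise that $\CC(P,Z_0)$ has empty interior and that $Z_0$ is either a global minimum or not a local minimum.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:universal} to the quadratic forms in \eqref{eq:order}. If the system has no solution, then $Z_0$ is a global minimum, with value $r$. If it has a solution, then by scaling it has solutions arbitrarily near $0$, and $Z_0$ is not a local minimum. We saw in Section \ref{sec:cone} that the cone has empty interior in both cases. This proves all the hardness claims.

For membership in (2), we use that a problem is in $\exists\R$ if it has real witnesses that can be verified in polynomial time on a real RAM \cite{EHM20}. The witness is the parameter vector of $Z$. The $O(n^{d-1})$ vertices of $Z$ are found by adding one generator at a time and discarding the points that are not extreme. The squared distance from a point to a polytope is found by examining the simplices on at most $d+1$ of its vertices. So $d_P(Z)^2$ is computed with polynomially many arithmetic operations and comparisons.

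For membership in (1), note that $d_P(Z_0)^2$ is a short rational number. Near $Z_0$, the vertices of $Z$ are the pushforwards of those of $Z_0$, and these are explicit linear functions of $Z$. Let $\Phi(Z)$ say that each of these points is at distance less than $d_P(Z_0)$ from some point of $P$, and that each vertex of $P$ is at distance less than $d_P(Z_0)$ from some point of $Z$. This is an existential formula of polynomial length and degree at most four. Near $Z_0$, it is equivalent to $d_P(Z)<d_P(Z_0)$. So $Z_0$ fails to be a local minimum exactly when
\[ J=\{\sigma>0:\text{some }Z\text{ satisfies }\Phi(Z)\text{ and }\|Z-Z_0\|^2<\sigma\} \]
is all of $(0,\infty)$.

The set $J$ is empty or an unbounded interval. If it has a positive left endpoint, Theorem \ref{thm:qe} shows that this endpoint is a root of a nonzero integer polynomial whose coefficients have bit length at most $2^{\poly}$. It then exceeds $2^{-2^K}$, for a fixed polynomial $K$ in the input length. Hence $J=(0,\infty)$ if and only if $2^{-2^K}\in J$. This number is obtained from $\frac12$ by $K$ squarings, so the last condition is an existential sentence of polynomial length.
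\end{proof}

\begin{thebibliography}{99}

\bibitem{Tor24}
George D. Torres. On finding the closest zonotope to a polytope in Hausdorff distance. arXiv:2407.13125, 2024.

\bibitem{MSRM22}
Panagiotis Misiakos, Georgios Smyrnis, George Retsinas, and Petros Maragos. Neural network approximation based on Hausdorff distance of tropical zonotopes. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{GNZ03}
Leonidas J. Guibas, An Thanh Nguyen, and Li Zhang. Zonotopes as bounding volumes. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{YS18}
Xuejiao Yang and Joseph K. Scott. A comparison of zonotope order reduction techniques. \emph{Automatica}, 95:378--384, 2018.

\bibitem{ST19}
Sadra Sadraddini and Russ Tedrake. Linear encodings for polytope containment problems. arXiv:1903.05214, 2019.

\bibitem{DP19}
Antoine Deza and Lionel Pournin. A linear optimization oracle for zonotope computation. arXiv:1912.02439, 2019.

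\bibitem{Kon14}
Stefan K\"onig. Computational aspects of the Hausdorff distance in unbounded dimension. arXiv preprint, 2014.

\bibitem{KA21}
Adrian Kulmburg and Matthias Althoff. On the co-NP-completeness of the zonotope containment problem. \emph{European Journal of Control}, 62:84--91, 2021.

\bibitem{MK87}
Katta G. Murty and Santosh N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Mathematical Programming}, 39:117--129, 1987.

\bibitem{AZ22}
Amir Ali Ahmadi and Jeffrey Zhang. Complexity aspects of local minima and related notions. arXiv:2008.06148, 2020.

\bibitem{TS25}
Lai Tian and Anthony Man-Cho So. Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224, 2025.

\bibitem{SCM24}
Marcus Schaefer, Jean Cardinal, and Tillmann Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006, 2024.

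\bibitem{Mne88}
Nikolai E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346, pages 527--543. Springer, 1988.

\bibitem{Sho91}
Peter W. Shor. Stretchability of pseudolines is NP-hard. In \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series 4, pages 531--554. AMS, 1991.

\bibitem{Mat14}
Ji\v{r}\'{\i} Matou\v{s}ek. Intersection graphs of segments and $\exists\R$. arXiv:1406.2636, 2014.

\bibitem{Shi16}
Yaroslav Shitov. A universality theorem for nonnegative matrix factorizations. arXiv preprint, 2016.

\bibitem{DHM19}
Michael G. Dobbins, Andreas Holmsen, and Tillmann Miltzow. A universality theorem for nested polytopes. arXiv:1908.02213, 2019.

\bibitem{FH23}
Vincent Froese and Christoph Hertrich. Training neural networks is NP-hard in fixed dimension. In \emph{Advances in Neural Information Processing Systems}, 2023.

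\bibitem{BHJMW23}
Daniel Bertschinger, Christoph Hertrich, Paul Jungeblut, Tillmann Miltzow, and Simon Weber. Training fully connected neural networks is $\exists\R$-complete. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{MS21}
Tillmann Miltzow and Reinier F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397, 2021.

\bibitem{Whi88}
Walter Whiteley. The union of matroids and the rigidity of frameworks. \emph{SIAM Journal on Discrete Mathematics}, 1(2):237--255, 1988.

\bibitem{JKM23}
Paul Jungeblut, Linda Kleist, and Tillmann Miltzow. The complexity of the Hausdorff distance. \emph{Discrete \& Computational Geometry}, 2023. arXiv:2112.04343.

\bibitem{BPR06}
Saugata Basu, Richard Pollack, and Marie-Fran\c{c}oise Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{EHM20}
Jeff Erickson, Ivor van der Hoog, and Tillmann Miltzow. Smoothing the gap between NP and $\exists\R$. In \emph{IEEE Symposium on Foundations of Computer Science}, 2020.

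\end{thebibliography}

\end{document}
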